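# A Sharp Growth Threshold for the Convergence of Poisson-Charlier Moment Closures of Birth-Death Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson-Charlier closure of order $N$ replaces the moment equations of a birth-death process by $N+1$ linear differential equations. We ask how fast the birth rate may grow with the state $x$ before convergence as $N\to\infty$ can fail. For processes with at most linearly growing rates and a deterministic initial state, and for a Poisson reference distribution of fixed mean $a$, the answer is $\sqrt x\log x$. If the birth rates are $o(\sqrt x\log x)$ uniformly in time, every moment converges on bounded time intervals, with error at most $N^{-N/2+o(N)}$. To show that this is sharp, we find the exponential order of the error for a family of processes that start empty and have eventually affine death rates. For birth rates $\kappa\sqrt x\log x+\epsilon(-1)^x$ with $\epsilon\neq0$, the computed mean converges before the time $\sqrt a/(2\kappa)$, and its time-integrated error tends to infinity after that time. For linear birth rates with the same parity term, the integrated error is $\exp((c+o(1))N^{3/2})$, $c>0$, on every time interval. The cause is a spurious eigenvalue, which we locate. For birth rates $O(x^\gamma)$ with $\gamma<1$, convergence is restored by letting $a$ grow with $N$.

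**Keywords:** Birth-Death Processes, Moment Closure, Poisson-Charlier Polynomials, Spectral-Galerkin Method, Time-Varying Rates, Spurious Eigenvalues.

**AMS subject classification:** 60J27, 60K25, 65M70, 33C45.

## 1 Introduction

Birth-death processes with state dependent rates are basic models of queues, populations and chemical reactions. Unless the rates are affine, the equations for their low order moments are usually not closed. A closure approximation evaluates the missing terms under a surrogate distribution. See Rothkopf and Oren [12], Massey and Pender [10] and Pender [11] for queues, and Schnoerr et al. [13] for ways in which closures of fixed order can fail.

Engblom and Pender [7] take as surrogate a Poisson distribution times a polynomial of degree $N$. Their method belongs to the family of discrete Galerkin methods of Deuflhard and Wulkow [4], Deuflhard et al. [3] and Engblom [5, 6]. They show that if the true distribution lies in certain weighted Sobolev spaces, then its Poisson-Charlier *projection* converges rapidly.

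The quantity that is computed, however, is the solution of the closed differential equations, and this is not the projection. The projection reproduces every moment of order at most $N$ exactly. The closed equations make an error at order $N$ and then propagate it. Thus it is natural to ask which growth of the rates the closed equations can tolerate. One might guess linear growth, which is the hypothesis used in [7] for the forward equations. One might also guess birth rates of order $\sqrt x$, beyond which the distribution leaves the Sobolev spaces. We show that neither guess is right.

Among related results, Gauckler and Yserentant [8] bound the error of truncating the state space. Bal et al. [1] prove convergence of Fourier moment closures for diffusions on the torus under smoothness and small oscillation conditions. Dai [2] discusses the instability of the analogous Hermite scheme for the Vlasov equation. We know of no earlier sharp growth condition for the Poisson-Charlier closure, and of no earlier proof that its mean can diverge on a bounded time interval.

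Our upper bounds use the standard combination of a duality identity and an energy estimate. The lower bound is the main work. It is guided by the well known sensitivity of truncated shift operators to perturbation [16], and its last step is in the spirit of Turán's estimates for exponential sums [17].

### Contributions to Literature

All results concern rates of at most linear growth and bounded time intervals.

- We give a nonasymptotic error bound for the closed equations with time-varying rates. For a deterministic initial state, it yields convergence whenever the birth rates are $o(\sqrt x\log x)$ uniformly in time. The distribution at positive times need not lie in any of the Sobolev spaces of [7].
- We prove that the bound has the correct exponential order for an explicit family of processes whose birth rates contain a bounded parity term. Hence both the threshold $\sqrt x\log x$ and the critical time $\sqrt a/(2\kappa)$ are sharp.
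- We show that growth alone does not decide convergence above the threshold. With eventually affine death rates, the closure converges for birth rates $x^\gamma$, $1/2<\gamma<1$, but diverges for a generic perturbation of these rates by a sequence tending to zero.

### Organization of Paper

Section 2 defines the model and the closure. Section 3 proves convergence and Section 4 proves the matching lower bound. Section 5 gives examples and Section 6 concludes. The Appendix reviews the Poisson-Charlier polynomials and proves three lemmas used in Section 4.

## 2 Nonstationary Birth-Death Model and Its Closure

Let $Q(t)$ be a birth-death process on $\mathbf Z_+$ with distribution $p(t)$. Its birth and death rates are measurable in $t$ and satisfy

$$0\le\lambda_x(t)\le K(1+x),\qquad 0\le\mu_x(t)\le Kx. \tag{2.1}$$

With $\Delta g(x)=g(x+1)-g(x)$, the generator is

$$L_tg(x)=\lambda_x(t)\Delta g(x)+\mu_x(t)\big(g(x-1)-g(x)\big).$$

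We use the following standard consequences of (2.1). The process does not explode. If $|f(x)|\le(1+x)^k$ and $s\le t\le T$, then $F(s,x)=E[f(Q(t))\mid Q(s)=x]$ satisfies

$$\partial_sF=-L_sF,\qquad |F(s,x)|\le C(K,k,T)(1+x)^k. \tag{2.2}$$

Let $w(x)=e^{-a}a^x/x!$, where $a>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $l^2(w)$, and $\|p\|_{w^{-1}}=\|p/w\|$. Let $C_m^a$ be the orthonormal Poisson-Charlier polynomials with positive leading coefficients. For a function $g$ we put

$$g_m=(g,C^a_m),\qquad \tilde g(x)=\sqrt{w(x)}\,g(x).$$

The orthogonal projection onto the space $P_N$ of polynomials of degree at most $N$ is $\pi_N$, and $\pi_N^\perp=I-\pi_N$. Let $\mathcal S$ be the class of functions $g$ with $x^kg\in l^2(w)$ for all $k$. On $\mathcal S$ the adjoint of $L$ is

$$L^*g(x)=\frac xa\lambda_{x-1}g(x-1)+\frac a{x+1}\mu_{x+1}g(x+1)-(\lambda_x+\mu_x)g(x).$$

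By (2.1) and (A.2),

$$\|L^*g\|\le CK(a^{1/2}+a^{-1/2})(1+N+a)^2\|g\|,\qquad g\in P_N. \tag{2.3}$$

As in [7], the closure substitutes a truncated expansion into the functional forward equations.

**Definition 2.1.** The closure of order $N$ is the function $u(t)\in P_N$ determined by

$$\frac d{dt}(u,g)=(u,L_tg),\qquad (u(0),g)=E[g(Q(0))],\qquad\text{for all real }g\in P_N.$$

Its expectations are $E^{(N)}[f(Q(t))]=(u(t),f)$.

**Proposition 2.1.** *If $\|p(0)\|_{w^{-1}}<\infty$ and $f,F$ are as in (2.2), then*

$$E^{(N)}[f(Q(t))]-E[f(Q(t))]=-\big(p(0)/w,\pi_N^\perp F(0)\big)-\int_0^t\big(L_s^*u(s),\pi_N^\perp F(s)\big)\,ds. \tag{2.4}$$

*Proof.* Since $\dot u\in P_N$, we have $\frac d{ds}(u,F)=(u,L_s\pi_NF)-(u,L_sF)=-(L_s^*u,\pi_N^\perp F)$. Integrate, and use $(u(0),F(0))=(p(0)/w,\pi_NF(0))$. ∎

## 3 Convergence of the Closure

### 3.1 Motivation

In (2.4) the projection acts on the backward solution $F$, and not on the distribution. Since $F$ grows polynomially, $\pi_N^\perp F$ is at most about $1/\sqrt{N!}$, whatever the tails of $Q(t)$ may be. On the other hand, the birth part of $L$ has size $\lambda_N\sqrt{N/a}$ on $P_N$. The error is therefore at most about

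$$\exp\Big(t\lambda_N\sqrt{N/a}-\tfrac12N\log N\Big),$$

and the two terms balance when $\lambda_N$ is of order $\sqrt N\log N$.

### 3.2 Convergence estimates

Suppose that $\lambda_x(t)\le\Lambda(t,x)$, where $\Lambda$ is measurable and $\Lambda(t,\cdot)$ is nonnegative and concave on $[0,\infty)$. Define

$$x_N=(\sqrt{N+1}+\sqrt a)^2,\qquad \Omega_N(t)=\Lambda(t,x_N)\sqrt{N/a}+Ka/4.$$

**Lemma 3.1.** *For all $g\in P_N$ we have $\operatorname{Re}(L_tg,g)\le\Omega_N(t)\|g\|^2$.*

*Proof.* It suffices to treat real $g$. A supporting line $\alpha_0+\alpha_1x$ of $\Lambda(t,\cdot)$ at $x_N$ has $\alpha_0,\alpha_1\ge0$. By (A.2),

$$\|\lambda g\|\le\alpha_0\|g\|+\alpha_1\|xg\|\le\Lambda(t,x_N)\|g\|.$$

By (A.1), $\|\Delta g\|\le\sqrt{N/a}\,\|g\|$, and this bounds the birth term. For the death term, use $g(x)(g(x-1)-g(x))\le g(x-1)^2/4$ and $\mu_xw(x)\le Ka\,w(x-1)$. ∎

**Theorem 3.2 (Closure error).** *Assume (2.1), $\|p(0)\|_{w^{-1}}<\infty$, $|f(x)|\le(1+x)^k$ and $N\ge\max(1,8a)$. Then for $t\le T$,*

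$$\big|E^{(N)}[f(Q(t))]-E[f(Q(t))]\big|\le CN^{k+3}\|p(0)\|_{w^{-1}}\Big(\frac{4ea}N\Big)^{N/2}\exp\int_0^t\Omega_N(s)\,ds,$$

*where $C$ depends only on $K$, $k$ and $T$.*

*Proof.* Taking $g=u$ in Definition 2.1 and using Lemma 3.1 gives $\|u(s)\|\le\|p(0)\|_{w^{-1}}\exp\int_0^s\Omega_N$. By (2.2) and (A.4), $|F_m|\le Cm^k\sqrt{(4a)^m/m!}$ for $m>N$. Since $4a/m\le1/2$ in this range,

$$\|\pi_N^\perp F\|\le CN^k\sqrt{(4a)^{N+1}/(N+1)!}\le CN^k\sqrt{a/N}\,(4ea/N)^{N/2}.$$

Insert these bounds and (2.3) into (2.4). ∎

**Corollary 3.3.** *Assume (2.1), let $Q(0)$ be deterministic and let $f$ be polynomially bounded. Let $\mathrm{Err}_N$ be the supremum over $[0,T]$ of the error in Theorem 3.2.*

*(i) Let $a$ be fixed and $\lambda_x(t)\le b+\kappa(t)\sqrt{x+1}\log(x+1)$, with $\kappa\ge0$ bounded and measurable. Then*

$$\mathrm{Err}_N\le\exp\Big[-\Big(\frac12-\frac1{\sqrt a}\int_0^T\kappa(t)\,dt+o(1)\Big)N\log N\Big].$$

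*In particular, if $\sup_t\lambda_x(t)=o(\sqrt x\log x)$, then $\mathrm{Err}_N\le N^{-N/2+o(N)}$ for every $T$.*

*(ii) Let $\lambda_x(t)\le b(1+x)^\gamma$ with $1/2<\gamma<1$, and let the closure of order $N$ use $a=N^{2\gamma-1}$. Then $\mathrm{Err}_N\le\exp(-(1-\gamma)N\log N+O(N))$ for every $T$.*

*Proof.* Both majorants are concave, so Theorem 3.2 applies. For the last claim in (i), take $\kappa$ arbitrarily small and $b$ large. In (ii) we have $\Omega_N=O(N)$ and $\log\|p(0)\|_{w^{-1}}=O(a)$. ∎

Letting $a$ depend on $N$ is analogous to the scaling factor used in Hermite spectral methods [15].

*Remark.* Suppose that $Q(0)=0$, the rates are time independent, all $\lambda_x>0$, and $\lambda_x/\sqrt x\to\infty$. The direct path from $0$ to $x$ gives

$$p(t,x)\ge e^{-K(1+2x)t}\,\frac{t^x}{x!}\prod_{j<x}\lambda_j.$$

Hence $p(t,x)^2/w(x)\to\infty$, and $p(t)$ lies in none of the Sobolev spaces of [7] for any $t>0$. Corollary 3.3(i) shows that the closure may converge nonetheless.

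### 3.3 Smooth rates above the threshold

Faster growth is harmless when the birth rate is a mixture of exponentials. The proof uses the generating function form of the expansion, for which see [18].

**Theorem 3.4.** *Let $a$ be fixed and $Q(0)$ deterministic. Suppose that the rates are time independent, satisfy (2.1), and for all large $x$ have the form*

$$\lambda_x=b+\int_0^\infty(1-e^{-yx})\,\nu(dy),\qquad\mu_x=d_0+d_1x,$$

*where $\nu$ is a signed density or measure with $\int(1\wedge y)|\nu|(dy)<\infty$. Then $\mathrm{Err}_N=O(e^{-cN})$ for every $c>0$, every $T$ and every polynomially bounded $f$.*

*Proof.* Fix $R>2$. Put $G_m(\tau)=(\tau-1)^me^{a(\tau-1)}$, and for $G=\sum c_mG_m$ define $|G|_R=\sum|c_m|R^m$. If $G$ is the generating function of a sequence $wg$, then $c_m=\sqrt{a^m/m!}\,g_m$. The generating function of $wu$ therefore solves $\dot G=\Pi_N\mathcal AG$, where $\mathcal A$ is the forward operator and $\Pi_N$ deletes the terms with $m>N$.

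The norm $|\cdot|_R$ is equivalent to the Banach algebra norm $\sum|G^{(m)}(1)|R^m/m!$. It follows that these operations are bounded:

- multiplication by a fixed polynomial;
- extraction of a fixed Taylor coefficient at $0$;
- the map $G\mapsto(G(\tau)-G(0))/\tau$;
- the dilations $G\mapsto G(e^{-y}\tau)$, uniformly in $y\ge0$, because $e^{-y}\tau-1$ has algebra norm at most $R$.

On the range of $\Pi_N$ we have $|\tau G'|_R\le CN|G|_R$. Integrating over dilations gives

$$|G(\tau)-G(e^{-y}\tau)|_R\le C(1\wedge yN)|G|_R.$$

So on this range the birth part of $\mathcal A$ has norm at most $C+C\int(1\wedge yN)|\nu|(dy)=o(N)$. The death rate $d_1x$ acts by $G_m\mapsto-d_1(mG_m+aG_{m+1})$, a nonpositive diagonal operator plus a bounded one. The constant $d_0$ and the finitely many exceptional rates contribute bounded operators. Hence $|G(t)|_R+|\mathcal AG(t)|_R\le e^{o(N)}$ on $[0,T]$.

Finally, if $wg$ has generating function $G$, then (A.3) and (A.4) give $|(g,\pi_N^\perp F)|\le CN^k(2/R)^N|G|_R$. By (2.4) the error is at most $(2/R)^Ne^{o(N)}$, and $R$ is arbitrary. ∎

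The theorem covers the birth rates $x^\gamma(\log x)^\beta$ for $0<\gamma<1$ and $\beta\in\mathbf Z_+$. To see this, differentiate the identity $x^\gamma=\frac{\gamma}{\Gamma(1-\gamma)}\int_0^\infty(1-e^{-yx})y^{-1-\gamma}dy$ with respect to $\gamma$.

## 4 Sharpness of the Error Bound

### 4.1 The exponential order of the error

In this section we show that a bounded parity term makes the worst case of Theorem 3.2 occur. The parameter $a>0$ is fixed.

**Assumption P.** The process starts at $0$. Its rates are time independent, with $\mu_0=0$ and $\lambda_x>0$ for all $x$. For all large $x$,

$$\lambda_x=\ell(x)+\epsilon(-1)^x,\qquad\mu_x=d_0+d_1x,\qquad\ell(x)=b+\kappa x^\gamma(\log x)^\beta.$$

Here $\epsilon\ne0$, $\kappa>0$, $\ell(x)/\sqrt x\to\infty$ and $\ell(x)=O(x)$.

Write $M(t)=E[Q(t)]$ and $M_N(t)=E^{(N)}[Q(t)]$.

**Theorem 4.1 (Exact order).** *Under Assumption P, for all $0\le t_1<t_2$, as $N\to\infty$,*

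$$\log\int_{t_1}^{t_2}|M_N(t)-M(t)|\,dt=(t_2+o(1))\,\ell(N)\sqrt{N/a}-\big(\tfrac12+o(1)\big)N\log N.$$

### 4.2 A spurious eigenvalue

Let $f(x)=x$, and let $L_N=\pi_NL$ act on $P_N$. Then $M_N(t)=(e^{tL_N}f)(0)$, and its Laplace transform is the rational function $\hat M_N(z)=((z-L_N)^{-1}f)(0)$. Put

$$n=N+1,\qquad\ell_n=\ell(n),\qquad\omega=\ell_n\sqrt{n/a}.$$

Thus $\omega/n\to\infty$ and $\omega=O(n^{3/2})$. We look for a pole of $\hat M_N$ among the points

$$z=\omega e^{-\zeta/\sqrt n}-\mu_n,\qquad\zeta=\zeta_*+\frac\xi{2\sqrt a},\qquad|\xi|\le1, \tag{4.1}$$

where, with the principal logarithm,

$$\zeta_*=\sqrt a+\frac1{4\sqrt a}\log\frac{2(-1)^N\ell_n}\epsilon.$$

In this region $z/\omega\to1$, $\operatorname{Re}\zeta\asymp\log n$ and $|e^{2\sqrt a\zeta}|\asymp\ell_n^{1/2}$. From now on $n$ is large, all estimates are uniform in $\xi$, and constants may depend on $a$ and on the rates.

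Define $\Phi$ and $V$ by

$$L\Phi=z\Phi,\quad\Phi(0)=1,\qquad V(x)=\int_0^\infty e^{-zt}E[Q(t)\mid Q(0)=x]\,dt.$$

Then $(z-L)V=f$. The next three lemmas are proved in the Appendix. The first says that a solution of the truncated equation which vanishes at $0$ has an unusually small coefficient of order $n$. The other two compute this coefficient for $\Phi$ and $V$.

**Lemma 4.2.** *If $v\in\mathcal S$, $v(0)=0$ and $\pi_N(z-L)v=0$, then*

$$|v_n|\le Cn^{-1/4}(\log n)^{-1/2}\|\pi_N^\perp v\|.$$

**Lemma 4.3.** *We have $\Phi\in\mathcal S$. There is an analytic function $\Theta(\xi)$ without zeros, satisfying $\log|\Theta|=O(n)$, such that*

$$\Phi_n=\Theta(\xi)\big(\sinh\xi+o(1)\big),\qquad\|\pi_N^\perp\Phi\|\le Cn^{1/4}|\Theta(\xi)|.$$

**Lemma 4.4.** *Let $Z=\epsilon\,\omega^{-2}e^{-2a}(-2\sqrt a)^n/\sqrt{n!}$. Then $V_n=(1+o(1))Z$ and $\|\pi_N^\perp V\|\le C|Z|$.*

**Proposition 4.5.** *For large $N$, the function $\hat M_N$ has a simple pole $z_0=(1+o(1))\omega$, and no other pole within distance $c\,\omega/\sqrt n$ of $z_0$. Its residue $R_0$ satisfies*

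$$\log|R_0|=-\tfrac12n\log n+O(n).$$

*Proof.* Let $z$ be as in (4.1) and not an eigenvalue of $L_N$. Put $g=(z-L_N)^{-1}f$ and $\mathcal E=g(0)-V(0)$. The function $v=g-V-\mathcal E\Phi$ satisfies the hypotheses of Lemma 4.2, and $\pi_N^\perp v=-\pi_N^\perp(V+\mathcal E\Phi)$. The three lemmas together give

$$|Z+\mathcal E\Theta\sinh\xi|\le o(1)\big(|Z|+|\mathcal E\Theta|\big).$$

In particular $\mathcal E\neq0$. The meromorphic function $W=-Z/(\mathcal E\Theta)$ therefore satisfies $|W-\sinh\xi|\le o(1)(|W|+1)$ off a finite set. So $W$ is bounded, hence analytic, and $W=\sinh\xi+o(1)$ on the unit disc. By Rouché's theorem $W$ has exactly one zero $\xi_0$ there. Moreover $\xi_0\to0$, and $W'(\xi_0)\to1$ by Cauchy's estimate.

Now $\hat M_N=V(0)-Z/(\Theta W)$, and $V(0)$ is analytic in $z$. The map $\xi\mapsto z$ is conformal with $|dz/d\xi|\asymp\omega/\sqrt n$. The claims follow, since $\log|Z|=-\frac12n\log n+O(n)$. ∎

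### 4.3 Proof of Theorem 4.1

The function $\ell$ is eventually increasing and concave. So $\lambda$ has a nonnegative concave majorant $\Lambda$ with $\Lambda(x)=\ell(x)+O(1)$ for large $x$, and the upper bound follows from Theorem 3.2. For the lower bound, we must show that the other poles cannot cancel the contribution of $z_0$.

*Step 1: few eigenvalues are near $z_0$.* Fix a small $\eta>0$. Suppose that $k\ge1$ eigenvalues of $L_N$, counted with multiplicity, have real part at least $(1-2\eta)\omega$. Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of the Hermitian part of $L_N$. The min-max principle applied to $P_{n-i}$, together with Lemma 3.1, gives

$$\nu_i\le\Omega_{n-i}\le\omega\Big(1-\frac i{2n}+o(1)\Big).$$

By Schur triangularization and Ky Fan's maximum principle, the real parts of any $k$ eigenvalues sum to at most $\nu_1+\dots+\nu_k$. Hence $1-2\eta\le1-k/(4n)+o(1)$, and so $k\le9\eta n$ for large $n$.

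*Step 2: reduction to an exponential sum.* Let $T_*$ be the hitting time of the state $2n$, and put $M_*(t)=E[Q(t\wedge T_*)]$. On $[0,t_2]$ both $M$ and $M_*$ are bounded uniformly in $n$. By the strong Markov property we also have $|M-M_*|\le Cn\,\mathbb P(T_*\le t_2)$. The time $T_*$ stochastically dominates a sum of independent exponential variables with rates $\lambda_0,\dots,\lambda_{2n-1}$. Therefore

$$\mathbb P(T_*\le t_2)\le\frac{t_2^{2n}}{(2n)!}\prod_{x<2n}\lambda_x\le(C\ell_n/n)^{2n}. \tag{4.2}$$

The stopped chain has $2n+1$ states, and the eigenvalues of its generator have nonpositive real parts. Thus $D=M_N-M_*$ has a rational Laplace transform with poles $z_0,z_1,\dots,z_r$, listed with multiplicity, where $r\le3n$. Consequently

$$\prod_{j=1}^r\Big(\frac d{dt}-z_j\Big)D(t)=R_0\,e^{z_0t}\prod_{j=1}^r(z_0-z_j). \tag{4.3}$$

*Step 3: isolating the pole.* Fix $0<\delta<t_2-t_1$. Let $\psi$ be a translate of the $(3n+2)$-fold convolution of the uniform density on $[0,\delta/(3n+2)]$, supported in $[t_2-\delta,t_2]$. Then $\psi\in C^{3n}$, and $|\psi^{(j)}|\le(C_\delta n)^{j+1}$ for $j\le3n$. Multiply (4.3) by $e^{-z_0t}\psi(t)$ and integrate by parts to get

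$$|R_0|\le C_\delta n\,e^{-(t_2-\delta)\operatorname{Re}z_0}\prod_{j=1}^r\Big(1+\frac{C_\delta n}{|z_0-z_j|}\Big)\int_{t_1}^{t_2}|D|\,dt.$$

Recall that $\omega/n\to\infty$. A factor with $|z_0-z_j|\ge\eta\omega$ is thus at most $2$. By Step 1 there are at most $9\eta n$ other factors, and by Proposition 4.5 each of them is at most $\sqrt n$. It follows that

$$\log\int_{t_1}^{t_2}|D|\,dt\ge(t_2-\delta+o(1))\,\omega-\big(\tfrac12+5\eta\big)n\log n. \tag{4.4}$$

If $\gamma>1/2$, the right side of (4.4) tends to infinity, and the bounded difference $M-M_*$ is negligible. If $\gamma=1/2$, then (4.2) gives $|M-M_*|\le e^{-(1+o(1))n\log n}$, which is again negligible for small $\eta$. Letting $\delta$ and $\eta$ tend to zero completes the proof. ∎

## 5 Consequences for Some Birth-Death Processes

### 5.1 A critical time

**Corollary 5.1.** *Let Assumption P hold with $\ell(x)=\kappa\sqrt x\log x$, and put $t^*=\sqrt a/(2\kappa)$. For $T<t^*$, every moment of the closure converges uniformly on $[0,T]$. If $0\le t_1<t_2$ and $t_2>t^*$, then $\int_{t_1}^{t_2}|M_N-M|\,dt\to\infty$.*

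*Proof.* Combine Corollary 3.3(i) with Theorem 4.1. ∎

Thus the condition $o(\sqrt x\log x)$ cannot be replaced by $O(\sqrt x\log x)$. The critical time does not depend on the death rates or on the size of $\epsilon\ne0$. For $\epsilon=0$, the closure converges at all times by Theorem 3.4.

Multiplying all rates by a positive continuous function of time changes the clock of the process and of the closure in the same way. So the constant in the condition $\int_0^T\kappa(t)\,dt<\sqrt a/2$ of Corollary 3.3(i) is also sharp for nonstationary models.

### 5.2 A stable population with births by pairs

Let $Q(0)=0$ and

$$\lambda_x=1+\lfloor x/2\rfloor,\qquad\mu_x=x.$$

Since $M'\le1-M/2$, the true mean never exceeds $2$. Assumption P holds with $\ell(x)=3/4+x/2$ and $\epsilon=1/4$. Hence, for every $a>0$ and all $0\le t_1<t_2$,

$$\int_{t_1}^{t_2}|M_N(t)|\,dt=\exp\Big(\big(1+o(1)\big)\frac{t_2N^{3/2}}{2\sqrt a}\Big).$$

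If $\lfloor x/2\rfloor$ is replaced by $x/2$, then $L$ preserves $P_N$ and the closure gives the exact mean for every $N\ge1$. The divergence does not conflict with the projection theorems of [7], which concern a different approximation.

### 5.3 Generic perturbations

The parity term is convenient for computation, but the failure is not confined to it.

**Corollary 5.2.** *Take $Q(0)$, $\ell$ and $\mu$ as in Assumption P, with $\ell(x)/(\sqrt x\log x)\to\infty$. Let $\bar\lambda_x>0$ equal $\ell(x)$ for large $x$. Let $\mathcal U$ be the set of real sequences $\delta_x\to0$ with $\bar\lambda_x+\delta_x>0$ for all $x$, equipped with the supremum norm. For all $\delta$ in a dense $G_\delta$ subset of $\mathcal U$, the closure of the process with birth rates $\bar\lambda+\delta$ satisfies*

$$\limsup_{N\to\infty}\int_{t_1}^{t_2}|M_N|\,dt=\infty\qquad\text{for all }0\le t_1<t_2.$$

*Proof.* For fixed $N$, the matrix of $L_N$ is continuous under bounded pointwise convergence of $\delta$. Fix an interval $I$ with rational endpoints and an integer $k$. The set of $\delta\in\mathcal U$ such that $\int_I|M_N|>k$ for some $N\ge k$ is then open.

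This set is also dense. Take a finitely supported $\delta\in\mathcal U$ and a small $\epsilon>0$. By Theorem 4.1, the perturbation $\delta_x+\epsilon(-1)^x$ satisfies the inequality for some $N\ge k$. For this $N$, so does $\delta_x+\epsilon(-1)^x\mathbf 1_{\{x\le J\}}$ when $J$ is large. Since $\mathcal U$ is open in $c_0$, Baire's theorem finishes the proof. ∎

## 6 Conclusion and Final Remarks

Among birth-death processes with at most linear rates and a deterministic initial state, birth rates of order $o(\sqrt x\log x)$ guarantee that the Poisson-Charlier closure with fixed $a$ converges on bounded time intervals. No larger order of growth does. The guarantee includes the Erlang-A and Erlang loss models of [7] with bounded parameters, as well as their quadratic example once its birth rate is set to zero above the capacity. Beyond the threshold, convergence depends on the fine structure of the rates.

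The lower bound is asymptotic in $N$, so low order closures of the processes in Section 5 may still be accurate. We have not decided what happens exactly at the time $t^*$. We have also not treated superlinear rates, or the nonlinear variant in which $a$ follows the computed mean.

## A Appendix

### A.1 Facts about Poisson-Charlier polynomials

The following facts are classical; see [14, §2.81]. The generating function is

$$e^{-a(\tau-1)}\tau^x=\sum_m\sqrt{a^m/m!}\;C^a_m(x)(\tau-1)^m.$$

For $g\in\mathcal S$,

$$(\Delta g)_m=\sqrt{(m+1)/a}\;g_{m+1}. \tag{A.1}$$

The recurrence $xC^a_m=\sqrt{a(m+1)}\,C^a_{m+1}+(m+a)C^a_m+\sqrt{am}\,C^a_{m-1}$ gives

$$\|xg\|\le(\sqrt{N+1}+\sqrt a)^2\|g\|,\qquad g\in P_N. \tag{A.2}$$

Iterating (A.1), we obtain

$$g_m=\sqrt{\frac{a^m}{m!}}\sum_yw(y)\Delta^mg(y),\qquad(\tau^x)_m=\sqrt{\frac{a^m}{m!}}\,(\tau-1)^me^{a(\tau-1)}. \tag{A.3}$$

In particular, if $|g(x)|\le(1+x)^k$, then

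$$|g_m|\le C(k)\,(1+m+a)^k\sqrt{(4a)^m/m!}. \tag{A.4}$$

Let $U_{xm}=\sqrt{w(x)}\,C^a_m(x)$. This matrix is orthogonal, and $|U_{xm}|=|U_{mx}|$. In terms of Laguerre polynomials, $C^a_m(x)=\sqrt{m!/a^m}\,L_m^{(x-m)}(a)$. For $j\ge0$ we have $|L_m^{(j)}(a)|\le\binom{m+j}me^{a/2}$ by [9, (18.14.8)]. Hence $|U_{xm}|\le(a\max(x,m))^{j/2}/j!$, where $j=|x-m|$. Therefore, for any $A>0$,

$$|U_{xm}|\le(e\sqrt a/A)^{|x-m|}\qquad\text{whenever }|x-m|\ge A\sqrt{\max(x,m)}. \tag{A.5}$$

### A.2 Estimates in the state variable

From here on Assumption P holds and $z$ is as in (4.1). Put $\rho=e^{-\operatorname{Re}\zeta/(2\sqrt n)}$, so that $1-\rho\asymp n^{-1/2}\log n$.

The equation $(z-L)v=h$ reads

$$\lambda_x\sqrt{\tfrac{x+1}a}\,\tilde v(x+1)=(z+\lambda_x+\mu_x)\tilde v(x)-\mu_x\sqrt{\tfrac ax}\,\tilde v(x-1)-\tilde h(x),$$

where the term with $\tilde v(x-1)$ is absent at $x=0$. For $x<n$, the coefficient on the left lies between $c\,\omega((x+1)/n)^2$ and $C\omega$, and those on the right are $O(\omega)$. Also $\prod_{j=y}^{n-1}n/(j+1)\le e^{n-y}$. By induction there is a constant $K_1\ge1$ such that $v(0)=0$ implies

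$$|\tilde v(x)|\le\sum_{y<x}K_1^{n-y}|\tilde h(y)|,\qquad x\le n. \tag{A.6}$$

Next let $\sigma_x=\lambda_x\Phi(x+1)/\Phi(x)$. Then $\sigma_0=z+\lambda_0$ and

$$\sigma_x=z+\lambda_x+\mu_x-\mu_x\lambda_{x-1}/\sigma_{x-1}. \tag{A.7}$$

Induction gives $\operatorname{Re}\sigma_x\ge\operatorname{Re}z+\lambda_x$, so $\Phi$ has no zeros. For $x\le2n$ the last term of (A.7) is $O(\sqrt n)$, and $|\sigma_x|\asymp\omega$. Since $\tilde\Phi(x+1)/\tilde\Phi(x)=\sigma_x/(\lambda_x\sqrt{(x+1)/a})$, after enlarging $K_1$ we have

$$K_1^{-(n-y)}\le|\tilde\Phi(y)/\tilde\Phi(n)|\le K_1^{n-y},\qquad y\le n. \tag{A.8}$$

In particular $\log|\tilde\Phi(n)|=O(n)$.

For $x>2n$ the last term of (A.7) is at most $\mu_x=O(x-n)$ in modulus. So for all $x\ge n$ we have $|\sigma_x|\le\omega\rho^2+C(x-n)+C\lambda_x$. Using $\lambda_x\ge\ell_n-|\epsilon|$, $\lambda_x/\sqrt x\to\infty$ and $\sqrt{n/x}\le1-(x-n)/(2x)$, we get

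$$\Big|\frac{\tilde\Phi(x+1)}{\tilde\Phi(x)}\Big|\le\rho^2\Big(1-\frac{x-n}{2x}\Big)+o(1)\frac{x-n}x+\frac C{\sqrt n}\le\rho,\qquad x\ge n. \tag{A.9}$$

Thus $\Phi\in\mathcal S$.

Finally, fix $A>2\sqrt a$ so large that $q=e\sqrt a/A\le1/(2K_1)$ and $\rho^{A\sqrt n}\le n^{-2}$ for large $n$. By (A.5),

$$|U_{ym}|\le q^{m-y}\qquad\text{for }y\le n-A\sqrt n,\quad m\ge n. \tag{A.10}$$

### A.3 Proof of Lemma 4.2

Call a quantity negligible if it is $O(e^{-c\sqrt n})\|v\|$. Let $h=(z-L)v$. Then $h_m=0$ for $m<n$, and $|h_m|\le Cm^2\|v\|$ for $m\ge n$ by (2.3). By (A.10),

$$|\tilde h(y)|\le Cn^2q^{n-y}\|v\|,\qquad y\le n-A\sqrt n.$$

Hence (A.6) shows that the restriction of $v$ to $\{x\le n-A\sqrt n\}$ has negligible norm. Let $n_0=\lfloor n-2A\sqrt n\rfloor$. Applying (A.5) to $m\le n_0$ and $x>n-A\sqrt n$, we see that $\|\pi_{n_0}v\|$ is negligible too.

Write $L=\ell_n\Delta-\mu_n+B$. Explicitly,

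$$\widetilde{Bv}(x)=(\lambda_x-\ell_n)\Big(\sqrt{\tfrac{x+1}a}\,\tilde v(x+1)-\tilde v(x)\Big)-(\mu_x-\mu_n)\tilde v(x)+\mu_x\sqrt{\tfrac ax}\,\tilde v(x-1).$$

We split $Bv$ into three parts.

- For $|x-n|\le2A\sqrt n$ we have $|\lambda_x-\ell_n|\le C\ell_n/\sqrt n$, so all coefficients are $O(\ell_n)=O(\omega/\sqrt n)$.
- The part with $x<n-2A\sqrt n$ is negligible by the first paragraph.
- For $x>n+2A\sqrt n$ we have $|\widetilde{Bv}(x)|\le Cx^2\|v\|$, so the projection of this part on $P_N$ is negligible by (A.5).

Therefore $\|\pi_NBv\|\le C\omega n^{-1/2}\|v\|$.

By (A.1), the equation $h_m=0$ can be written as

$$v_{m+1}=\sqrt{\frac n{m+1}}\Big(e^{-\zeta/\sqrt n}v_m-\frac{(Bv)_m}\omega\Big),\qquad m<n.$$

Since $\operatorname{Re}\zeta\to\infty$, this gives $|v_{m+1}|\le\rho|v_m|+2|(Bv)_m|/\omega$ for $n_0\le m<n$. Iterate from $n_0$. Young's convolution inequality and the Cauchy-Schwarz inequality give, respectively,

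$$\|\pi_Nv\|\le\frac{Cn^{-1/2}}{1-\rho}\|v\|\le\frac C{\log n}\|v\|,\qquad|v_n|\le\frac{Cn^{-1/2}}{\sqrt{1-\rho^2}}\|v\|\le\frac{Cn^{-1/4}}{\sqrt{\log n}}\|v\|.$$

The first bound implies $\|v\|\le2\|\pi_N^\perp v\|$, and the lemma follows from the second. ∎

### A.4 Proof of Lemma 4.3

*Step 1: the local form of $\Phi$.* Let $s=(z+\mu_n)/\ell_n=\sqrt{n/a}\,e^{-\zeta/\sqrt n}$. We claim that for $|j|\le2A\sqrt n$,

$$\Phi(n+j)=\Phi(n)s^j\Big[e^{P(j/\sqrt n)}\Big(1+(-1)^{n+j}\frac\epsilon{2\ell_n}\Big)+O(\ell_n^{-1}n^{-1/2})\Big]. \tag{A.11}$$

Here $P$ is a polynomial of degree at most $4$, whose coefficients converge to those of $\sqrt a\,y-\gamma y^2/2$.

Extend $\ell(x)$ and $\mu(x)=d_0+d_1x$ analytically to the disc $|x-n|\le n/2$. On this disc $|\ell(x)/\ell_n-1|\le1/2+o(1)$. Define $S_0=z$ and

$$S_{k+1}(x,\theta)=z+\ell(x)+\theta+\mu(x)-\frac{\mu(x)(\ell(x-1)-\theta)}{S_k(x-1,-\theta)}.$$

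The function $S_4$ is analytic for $|x-n|\le n/3$ and $|\theta|\le\ell_n/4$, where it equals $z+\ell(x)+\theta+\mu(x)+O(\sqrt n)$. Each step of (A.7) contracts errors by a factor $O(n\ell_n/\omega^2)=O(n^{-1/2})$. Hence for integers $x$ in this range, $\sigma_x=S_4(x,\epsilon(-1)^x)(1+O(n^{-2}))$. Thus

$$\log\frac{\Phi(x+1)}{s\,\Phi(x)}=H(x,\epsilon(-1)^x)+O(n^{-2}),\qquad H(x,\theta)=\log\frac{S_4(x,\theta)}{z+\mu_n}-\log\frac{\ell(x)+\theta}{\ell_n}.$$

The function $H$ is bounded and analytic. Its first term is $o(1)$, and differs by $O(n^{-1/2})$ from a function of $x$ alone. Put $H_\pm(x)=\frac12\big(H(x,\epsilon)\pm H(x,-\epsilon)\big)$, so that $H(x,\epsilon(-1)^x)=H_+(x)+(-1)^xH_-(x)$.

Cauchy's estimates, first in $\theta$ and then in $x$, give for $|x-n|\le n/4$

$$H_-(n)=-\epsilon/\ell_n+O(\ell_n^{-1}n^{-1/2}),\qquad H_-'(x)=O(\ell_n^{-1}n^{-1}),\qquad H_+^{(k)}(x)=O(n^{-k}).$$

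The formula for $S_4$ shows that $\sqrt n\,H_+(n)\to\sqrt a$. Since $H_+(x)+\gamma\log(x/n)\to0$ uniformly, we also have $nH_+'(n)\to-\gamma$.

Now sum the increments from $n$ to $n+j$. Replacing $H_+$ by its cubic Taylor polynomial at $n$ costs $O(n^{-3/2})$ in total, and produces a polynomial in $j/\sqrt n$ with the stated limit. By summation by parts, the alternating terms contribute

$$\frac\epsilon{2\ell_n}\big((-1)^{n+j}-(-1)^n\big)+O(\ell_n^{-1}n^{-1/2}).$$

Absorb the constant into $P$ and exponentiate. Since $\sqrt n\le\ell_n\le Cn$, this proves (A.11).

*Step 2: localization.* Take $\chi\in C_c^\infty(-2A,2A)$ with $0\le\chi\le1$ and $\chi=1$ on $[-A,A]$. Use (A.8) and (A.10) to the left of $n$, and (A.9) to the right. They give

$$\big\|\pi_N^\perp\big[(1-\chi((x-n)/\sqrt n))\Phi\big]\big\|\le n^{-1}|\tilde\Phi(n)|=o(\ell_n^{-1/2})|\tilde\Phi(n)|. \tag{A.12}$$

*Step 3: a Fourier representation.* Let $(\alpha_j)$ be supported in $|j|\le2A\sqrt n$, and put $\hat\alpha(\varphi)=\frac1{2\pi}\sum_j\alpha_je^{-ij\varphi}$. With $\tau=se^{i\varphi}$, consider

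$$g(x)=\alpha_{x-n}s^{x-n}=\int_{-\pi}^\pi\hat\alpha(\varphi)\tau^{x-n}d\varphi.$$

By (A.3), the $n$th coefficient of $\tau^{x-n}$ is $\sqrt{w(n)}\,G(\varphi)$, where $G(\varphi)=e^{a\tau-a/2}(1-1/\tau)^n$. The moduli of the later coefficients decrease by a factor at most $\sqrt{a/n}\,|\tau-1|\le1-n^{-1/2}$ at each step. Hence

$$g_n=\sqrt{w(n)}\int\hat\alpha\,G\,d\varphi,\qquad\|\pi_N^\perp g\|\le n^{1/4}\sqrt{w(n)}\int|\hat\alpha\,G|\,d\varphi. \tag{A.13}$$

We have $a\tau-n/\tau=2\sqrt{an}\sinh(i\varphi-\zeta/\sqrt n)$. Expanding $\log(1-1/\tau)$ to second order, we find, uniformly in $\varphi$,

$$G(\varphi)=(1+o(1))\exp\Big(2i\sqrt{an}\sin\varphi-2\sqrt a\,\zeta\cos\varphi-\frac a2\big(1+e^{-2i\varphi}\big)\Big).$$

In particular $|G|\le C\ell_n^{1/2}$.

*Step 4: the three terms of (A.11).* Let $\Psi=\chi e^P$, whose derivatives of each order are bounded uniformly in $n$. First take $\alpha_j=\Psi(j/\sqrt n)$. Summation by parts gives $|\hat\alpha(\varphi)|\le C(k)\sqrt n(1+\sqrt n|\varphi|)^{-k}$ for every $k$. So $\int|\hat\alpha|=O(1)$, and the range $|\varphi|>n^{-1/4}$ contributes $O(n^{-2})$ to this integral. For $|\varphi|\le n^{-1/4}$,

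$$G(\varphi)=(1+o(1))\,e^{-a-2\sqrt a\zeta}e^{ij_0\varphi},\qquad j_0=\lfloor2\sqrt{an}\rfloor.$$

Fourier inversion now yields

$$\int\hat\alpha\,G=e^{-a-2\sqrt a\zeta}\big(\Psi(2\sqrt a)+o(1)\big),\qquad\int|\hat\alpha\,G|=O(\ell_n^{-1/2}).$$

Next take $\alpha_j=(-1)^j\Psi(j/\sqrt n)$. The same argument near $\varphi=\pi$ yields

$$\int\hat\alpha\,G=e^{-a+2\sqrt a\zeta}\big(\Psi(-2\sqrt a)+o(1)\big),\qquad\int|\hat\alpha\,G|=O(\ell_n^{1/2}).$$

For the remainder in (A.11), Parseval's identity gives $\int|\hat\alpha|=O(\ell_n^{-1}n^{-1/4})$, so that $\int|\hat\alpha\,G|=o(\ell_n^{-1/2})$.

We have $\Psi(\pm2\sqrt a)\to e^{\pm2a-2\gamma a}$. Combining the three terms with (A.12) and (A.13), we obtain $\|\pi_N^\perp\Phi\|\le Cn^{1/4}\ell_n^{-1/2}|\tilde\Phi(n)|$ and

$$\Phi_n=\tilde\Phi(n)\,e^{a-2\gamma a}\Big[e^{-2\sqrt a\zeta}+(-1)^n\frac\epsilon{2\ell_n}e^{-4a+2\sqrt a\zeta}+o(\ell_n^{-1/2})\Big].$$

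By the choice of $\zeta_*$, the bracket equals $e^{-2\sqrt a\zeta_*}(e^{-\xi}-e^\xi+o(1))$. The lemma therefore holds with $\Theta=-2\tilde\Phi(n)e^{a-2\gamma a-2\sqrt a\zeta_*}$. ∎

### A.5 Proof of Lemma 4.4

Let $\mathcal Rg(x)=\int_0^\infty e^{-zt}E[g(Q(t))\mid Q(0)=x]\,dt$. If $|g(x)|\le1+x$, then $|\mathcal Rg(x)|\le C(1+x)/\omega$. Two applications of Dynkin's formula give

$$V=\frac fz+\frac{Lf}{z^2}+\frac{\mathcal RL^2f}{z^2}.$$

The function $Lf=\lambda-\mu$ has bounded increments, so $|L^2f(x)|\le C(1+x)$. Also $Lf=\epsilon(-1)^x+g$, where $\Delta^2g(x)\to0$ as $x\to\infty$. Writing $\Delta^mg=\Delta^{m-2}(\Delta^2g)$ as a binomial sum shows that $\sum_yw(y)\Delta^mg(y)=o(2^m)$. Since $f_m=0$ for $m\ge2$, (A.3) and (A.4) give, uniformly for $m\ge n$,

$$V_m=\frac{(-2\sqrt a)^m}{z^2\sqrt{m!}}\Big(\epsilon e^{-2a}+o(1)+O(m/\omega)\Big).$$

Both claims follow, because $n/\omega\to0$ and $z/\omega\to1$. ∎
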